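\documentclass[11pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}

\title{\bf Sharp Error Bounds and a Converse for Kernel and Nearest Neighbour Regression of Inhomogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the average squared prediction error of kernel and nearest neighbour regression when the regression function changes from one observation to the next. The responses are bounded, the design points are independent with densities whose averages converge in $L^1$, and the kernels are bounded, radially nonincreasing densities with a finite first moment. First, for nonincreasing, regularly varying bandwidths, we find the exact worst case factor by which a rule magnifies the error due to drift. We then show that a rule with nonincreasing bandwidth is asymptotically as good as every fixed predictor, whatever the responses, if and only if the decay exponent of the bandwidth is at most an explicit functional of the Fourier transform of the kernel. The condition is necessary even for independent data whose regression functions converge weakly. The usual $k$-nearest neighbour rule fails for every deterministic choice of $k\to\infty$ with $k=o(n)$, whereas its exponentially weighted version in $\R^d$ with $k\sim n^{\gamma}$, $0<\gamma<1$, succeeds exactly when $\gamma\ge 1/(d+1)$. We close by interpreting the results for wireless networks.
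\end{abstract}

\section{Introduction}\label{intro}

For independent and identically distributed (i.i.d.) data, the consistency of local averaging depends little on the choice of weights. The $k$-nearest neighbour ($k$-NN) rule is consistent whenever $k\to\infty$ and $k/n\to0$~\cite{stone}, and similar results hold for a wide class of kernel rules~\cite{gkkw}. Ganesan~\cite{gan} considered independent data that are not identically distributed, and gave ergodic type conditions that control the prediction error averaged over time. For $k$-NN regression, the regression function is fixed and the averages of the design densities converge uniformly. For classification by a moving window vote, the design is i.i.d.\ and the averages of the label probabilities converge uniformly. That paper ends by asking how performance degrades under weaker assumptions, and whether converses hold.

Most work on nearest neighbour rules beyond i.i.d.\ data keeps the regression function fixed and varies the design; see~\cite{kp,ds} for positive results and~\cite{blanchard} for a counterexample. Setwise convergence of averaged distributions is studied for support vector machines in~\cite{shs}. Morvai, Kulkarni and Nobel~\cite{mkn} showed that no method can \emph{estimate} the limiting regression function if averages are only known to converge on each interval. \emph{Prediction} is easier. Vovk~\cite{vovk} competes with all functions in a reproducing kernel Hilbert space on arbitrary bounded data. Hanneke~\cite{hanneke} and Blanchard and Jaillet~\cite{bj} compete with every measurable function, for arbitrary responses and very general designs, by aggregating experts. Hanneke also asks whether $k$-NN or other local averaging rules, with the smoothing parameter selected online, can do the same. To our knowledge, it has not been determined which kernel rules have this property, even for a uniform i.i.d.\ design and deterministic bandwidths.

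Here we answer the two questions of~\cite{gan} for squared error, with bounded responses and designs that have densities. We let the design and the regression function drift together.
\begin{enumerate}[(a)]
\item Both uniform convergence conditions can be weakened to $L^1$ convergence, for all our kernels and all nonincreasing bandwidths with finite decay exponent (Proposition~\ref{prop_norm}).
\item For the $k$-NN and moving window rules, the condition on the regression functions cannot be weakened further to weak convergence, whatever deterministic bandwidths in the usual range are used (Theorem~\ref{thm_knn}).
\item For other rules that condition can be dropped altogether. Among rules with nonincreasing bandwidth, we characterize these by a differential inequality for the Fourier transform of the kernel (Theorem~\ref{thm_crit}). For instance, the kernel $e^{-|x|}$ with bandwidth $n^{-\alpha}$ qualifies exactly when $\alpha\le1/(d+1)$, and the Gaussian kernel qualifies for no $\alpha>0$.
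\item For nonincreasing, regularly varying bandwidths, the worst case degradation is given exactly by a one dimensional variational problem (Theorem~\ref{thm_factor}).
\end{enumerate}
Our designs are less general than those of~\cite{hanneke,bj}, and our bounds are in expectation. What is new is that a plain weighted average, with no aggregation or tuning, can have no regret, together with the exact description of when it does and of what is lost when it does not.

Section~\ref{sec_bounds} sets up the model and proves the sharp error bound. Section~\ref{sec_cons} contains the consistency criterion and the counterexamples for the $k$-NN rule. Section~\ref{sec_conc} returns to the wireless examples of~\cite{gan} and lists some open questions.

\section{Error Bounds for Drifting Responses}\label{sec_bounds}

For $i\ge1$ let $(X_i,Y_i)$ be a random element of $\R^d\times[-1,1]$, and let ${\cal F}_i$ be the $\sigma$-field generated by the first $i$ pairs. We call the data \emph{admissible} if each $X_i$ is independent of ${\cal F}_{i-1}$ and has a density $f_i$, and
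\begin{equation}\label{f_cond}
\bar f_n:=\frac1n\sum_{i=1}^n f_i\longrightarrow f\quad\text{in }L^1(\R^d)
\end{equation}
for some density $f$. By Scheff\'e's lemma, the design condition of~\cite{gan} implies~(\ref{f_cond}). The responses may depend on the past in any way. We write
\[h_i(x):=\E(Y_i\mid{\cal F}_{i-1},X_i=x)\in[-1,1],\]
which is a deterministic function when the pairs are independent.

Our lower bounds use a much smaller class. We call the data \emph{sinusoidal} if the pairs are independent, each $X_i$ is uniform on $[0,1]^d$, and
\[h_i(x)=c_i\cos(\xi_ix^{(1)})\]
for deterministic numbers $|c_i|\le1$ and $\xi_i\to\infty$. Here $x^{(1)}$ is the first coordinate of $x$. The noise plays no role: in all our examples one may take either $Y_i=h_i(X_i)$ or $Y_i\in\{-1,1\}$.

A \emph{kernel} is a bounded probability density $K$ on $\R^d$ that is a nonincreasing function of $|x|$ and satisfies $\int|x|K(x)dx<\infty$. We set $K_s(x):=s^{-d}K(x/s)$ and
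\[\varphi(s):=\int K(x)\cos(sx^{(1)})\,dx.\]
The Fourier transform of $K$ is $\varphi(|\xi|)$. The function $\varphi$ is continuously differentiable, $|\varphi|\le\varphi(0)=1$, and $\varphi(\infty):=\lim_{s\to\infty}\varphi(s)=0$.

A \emph{bandwidth} is a deterministic sequence $r_n>0$ with $r_n\to0$ and $nr_n^d\to\infty$. For real $y\ge0$ we put $r(y):=r_{\lfloor y\rfloor}$, with $r_0:=r_1$. We study the rules
\begin{equation}\label{rule}
g_n(x):=\frac{\sum_{i=1}^nY_i\,K\big((X_i-x)/R_n(x)\big)}{\sum_{i=1}^nK\big((X_i-x)/R_n(x)\big)},
\end{equation}
with the convention $0/0=0$, for two choices of the radius:
\begin{itemize}
\item the \emph{fixed radius} $R_n(x)=r_n$;
\item the \emph{nearest neighbour radius}, which is the distance from $x$ to its $k_n$-th nearest neighbour among $X_1,\dots,X_n$, where $1\le k_n\le n$ is deterministic and $k_n\sim nr_n^d$.
\end{itemize}
All results hold for both choices. If $K$ is uniform on the closed unit ball, the first choice gives the moving window rule and the second gives the $k_n$-NN rule, since ties have probability zero. Every sequence $k_n\to\infty$ with $k_n=o(n)$ arises from a bandwidth.

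As in~\cite{gan}, we measure performance by the average error, and we compare it with that of a fixed measurable predictor $h:\R^d\to[-1,1]$:
\[V_n:=\frac1n\sum_{i=1}^n\E\big(Y_i-g_{i-1}(X_i)\big)^2,\qquad V_n(h):=\frac1n\sum_{i=1}^n\E\big(Y_i-h(X_i)\big)^2.\]
The latter splits into noise and drift as $V_n(h)=\sigma_n^2+D_n(h)$, where
\[\sigma_n^2:=\frac1n\sum_{i=1}^n\E\big(Y_i-h_i(X_i)\big)^2,\qquad D_n(h):=\frac1n\sum_{i=1}^n\E\int(h_i-h)^2f_i.\]
Our first result gives the factor by which the rule can magnify the drift term.

\begin{theorem}\label{thm_factor}
Let the bandwidth be nonincreasing, and suppose that for some $\alpha\ge0$ we have $r(\lambda y)/r(y)\to\lambda^{-\alpha}$ as $y\to\infty$, for every $\lambda>0$. Put $\Psi(s):=\varphi(s)^2-\varphi(s)-\alpha s\varphi'(s)$ and
\begin{equation}\label{rho_def}
\rho:=1+\sup_{s>0}\ \sup_{0\ne w\in C_c^\infty(\R)}\frac{\int\Psi(se^{-\alpha y})\,w(y)^2\,dy}{\int\big(w'(y)^2+\frac14w(y)^2\big)dy}.
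\end{equation}
Then $1\le\rho\le9$, and for all admissible data and all $h$,
\begin{equation}\label{main_bound}
\limsup_n\big(V_n-\sigma_n^2-\rho D_n(h)\big)\le0.
\end{equation}
If $\rho$ is replaced by any smaller number, then~(\ref{main_bound}) fails for some sinusoidal data and $h=0$.
\end{theorem}

The proof reduces the problem to a single spatial frequency. For functions of $t>0$, define
\[Cu(t):=\frac1t\int_0^tu,\qquad Q_T(\kappa,u):=\int_0^T\big[(u-\kappa\,Cu)^2-u^2\big]dt.\]
We think of $u(t)$ as the amplitude of a ripple in the regression function at time $tn$. Then $Cu(t)$ is its amplitude in the pooled past, and $\kappa(t)$ is the factor by which smoothing multiplies it. Hardy's inequality states that $\|Cu\|_2\le2\|u\|_2$ on $(0,T)$, for $0<T\le\infty$.

Suppose that $T<\infty$, that $\kappa$ is locally Lipschitz on $(0,T]$, and that $u\in L^2(0,T)$ vanishes near $0$. With $S(t):=\int_0^tu$, the integrand of $Q_T$ is $\kappa^2S^2/t^2-\kappa\,(S^2)'/t$. Integration by parts therefore gives
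\begin{equation}\label{parts}
Q_T(\kappa,u)=\int_0^T\big(\kappa^2-\kappa+t\kappa'\big)\frac{S^2}{t^2}\,dt-\frac{\kappa(T)S(T)^2}{T}.
\end{equation}
The case $\kappa\equiv1$ is the classical fact that $I-C$ is an isometry of $L^2(0,\infty)$; see~\cite{bhs}.

We need three lemmas. The first replaces the rule by a convolution. When $f(x)>0$, put $a(x):=1$ for the fixed radius and $a(x):=(\pi_df(x))^{-1/d}$ for the nearest neighbour radius, where $\pi_d$ is the volume of the unit ball.

\begin{lemma}\label{lem_local}
For admissible data let $H_N:=\sum_{i\le N}h_if_i\big/\sum_{i\le N}f_i$. Let $f(x)>0$, and let $N\to\infty$ along a sequence such that
\begin{equation}\label{loc_hyp}
\big(L_{\theta r_N}*|\bar f_N-f(x)|\big)(x)\longrightarrow0
\end{equation}
for every kernel $L$ and every $\theta>0$. Then $\E\big|g_N(x)-K_{a(x)r_N}*H_N(x)\big|\to0$ along that sequence.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_local}}: For $\theta>0$ and $s=\theta r_N$, let
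\[P_0(\theta):=\frac1N\sum_{i\le N}K_s(X_i-x),\qquad P_1(\theta):=\frac1N\sum_{i\le N}Y_iK_s(X_i-x).\]
If we replace the $i$-th summand by its conditional expectation given ${\cal F}_{i-1}$, these become $K_s*\bar f_N(x)$ and $K_s*(H_N\bar f_N)(x)$. In both cases the error is a sum of martingale differences, with second moment at most $\|K\|_\infty(Ns^d)^{-1}K_s*\bar f_N(x)$, and this tends to $0$. Hence, by~(\ref{loc_hyp}),
\begin{equation}\label{p_conv}
P_0(\theta)\longrightarrow f(x)\quad\text{and}\quad P_1(\theta)-f(x)\,K_{\theta r_N}*H_N(x)\longrightarrow0
\end{equation}
in probability. Since $|g_N|,|H_N|\le1$, taking $\theta=1$ settles the case of the fixed radius.

For the nearest neighbour radius, apply~(\ref{p_conv}) to the uniform kernel. The number of design points within distance $\theta r_N$ of $x$, divided by $k_N$, tends to $\pi_d\theta^df(x)$ in probability. So $R_N(x)/r_N\to a(x)$ in probability. Let $0<\theta_-<a(x)<\theta_+$. As $K$ is radially nonincreasing, with probability tending to one we have
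\[\frac1{Nr_N^d}\sum_{i\le N}\left|K\Big(\frac{X_i-x}{R_N(x)}\Big)-K\Big(\frac{X_i-x}{a(x)r_N}\Big)\right|\le\theta_+^dP_0(\theta_+)-\theta_-^dP_0(\theta_-).\]
The right side tends to $(\theta_+^d-\theta_-^d)f(x)$, which can be made arbitrarily small. We may therefore replace $R_N(x)$ by $a(x)r_N$ in~(\ref{rule}) and use~(\ref{p_conv}) with $\theta=a(x)$.\qed

The next two lemmas turn upper and lower bounds for $Q_T$ into bounds for the error.

\begin{lemma}\label{lem_upper}
Let $n\to\infty$ along a sequence such that $r(tn)/r_n\to q(t)$ uniformly on compact subsets of $(0,1]$, where $q$ is positive and continuous. Suppose that $\Lambda\ge1$ satisfies
\begin{equation}\label{op_hyp}
Q_1\big(\varphi(sq),u\big)\le(\Lambda-1)\int_0^1u^2\quad\text{for all }s>0\text{ and all real }u\in L^2(0,1).
\end{equation}
Then $\limsup\big(V_n-\sigma_n^2-\Lambda D_n(h)\big)\le0$ along that sequence, for all admissible data and all $h$.
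\end{lemma}

\emph{Proof of Lemma~\ref{lem_upper}}: We use the following standard facts (\cite{stein}, Chapter I, \S1 and Chapter III, \S2). Let $L$ be a kernel, and let $e^*$ denote the Hardy--Littlewood maximal function of $e\in L^1$. Then $L_s*|e|\le e^*$ for all $s>0$. If $e_n\to0$ in $L^1$, then $e_n^*\to0$ in measure. If $F$ is integrable or bounded, then $(L_s*|F-F(x)|)(x)\to0$ as $s\to0$ at every Lebesgue point $x$ of $F$. We also use the continuity of $s\mapsto K_s$ in $L^1$.

It is enough to prove the bound along some subsequence of any given subsequence. We first group the observations into blocks, then express the error through convolutions, and finally apply Plancherel's theorem on cubes where $f$ is nearly constant. Below, $\iint$ denotes integration over $(t,x)\in(0,1]\times\R^d$.

\emph{\underline{Step 1}}: For $1\le j\le M\le n$ put
\[J_j:=\Big(\frac{j-1}M,\frac jM\Big],\qquad I_j:=\{i:i/n\in J_j\},\qquad F_j:=\frac1n\sum_{i\in I_j}f_i.\]
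For fixed $M$, condition~(\ref{f_cond}) gives $F_j\to f/M$ in $L^1$. We can therefore let $M=M_n\to\infty$ so slowly that
\[e_n:=\sum_{j=1}^M|F_j-f/M|\longrightarrow0\quad\text{in }L^1.\]
Passing to a subsequence, we assume that $e_n^*\to0$ almost everywhere. For $t\in J_j$ define
\[v(t,x):=v_j(x):=\frac{\sum_{i\in I_j}(h_i(x)-h(x))f_i(x)}{nF_j(x)}.\]
Then $|v|\le2$. The Cauchy--Schwarz inequality gives $v_j^2F_j\le\frac1n\sum_{i\in I_j}(h_i-h)^2f_i$, and so
\begin{equation}\label{v_bound}
\E\iint v^2f\le D_n(h)+4\|e_n\|_1.
\end{equation}
Let $m:=Cv$, where $C$ acts on the variable $t$. Put
\[z(t,x):=\big(K_{a(x)q(t)r_n}*m(t,\cdot)\big)(x)\]
if $f(x)>0$, and $z(t,x):=0$ otherwise. Both $m$ and $z$ are bounded by $2$ in absolute value.

\emph{\underline{Step 2}}: We show that
\begin{equation}\label{reduce}
V_n-V_n(h)=\E\iint\big[(v-z)^2-v^2\big]f+o(1).
\end{equation}
Put $G_i:=g_{i-1}-h$, and for $t\in J_j$ let $\delta_n(t,x):=\max_{i\in I_j}\E|G_i(x)-z(t,x)|\le4$. Fix $t\in(0,1]$ and a Lebesgue point $x$ of both $f$ and $h$ such that $f(x)>0$ and $e_n^*(x)\to0$. We claim that $\delta_n(t,x)\to0$.

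Let $i$ attain the maximum and put $N=i-1$, so that $N/n\to t$. Write $\varepsilon_n:=e_n+2f/M$. Summing over the blocks before $I_j$, and bounding the incomplete block by means of $F_j$, we get the pointwise inequalities
\begin{equation}\label{blocks}
\Big|\frac Nn\bar f_N-tf\Big|\le\varepsilon_n,\qquad\Big|\frac Nn\bar f_N\,(H_N-h)-tf\,m(t,\cdot)\Big|\le2\varepsilon_n.
\end{equation}
By the choice of $x$, we have $L_s*\varepsilon_n(x)\to0$ for every kernel $L$, as $n\to\infty$ and $s\to0$. So the first inequality in~(\ref{blocks}) yields~(\ref{loc_hyp}). The two inequalities together give $tf\,|H_N-h-m(t,\cdot)|\le4\varepsilon_n$, and hence
\[f(x)\,|H_N-h-m(t,\cdot)|\le\frac{4\varepsilon_n}t+4|f-f(x)|.\]
Convolving with $K_{a(x)r_N}$ and using Lemma~\ref{lem_local}, we obtain
\[\E\big|G_i(x)-\big(K_{a(x)r_N}*m(t,\cdot)\big)(x)\big|\longrightarrow0.\]
Since $r_N/(q(t)r_n)\to1$, the kernels $K_{a(x)r_N}$ and $K_{a(x)q(t)r_n}$ differ by $o(1)$ in $L^1$. This proves the claim.

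Conditioning on ${\cal F}_{i-1}$ and $X_i$ gives
\[V_n-V_n(h)=\frac1n\sum_{i=1}^n\E\int\big[G_i^2-2G_i(h_i-h)\big]f_i.\]
For $i\in I_j$, replace $G_i$ by $z(t,\cdot)$ and average over $t\in J_j$. The total change is at most
\[8\sum_jM\int_{J_j}\int\delta_nF_j\,dx\,dt\le8\iint\delta_nf+32\|e_n\|_1,\]
which tends to $0$ by the claim and dominated convergence. What remains is
\[\E\sum_jM\int_{J_j}\int(z^2-2zv)F_j\,dx\,dt.\]
Replacing $F_j$ by $f/M$ costs at most $12\|e_n\|_1$, and~(\ref{reduce}) follows.

\emph{\underline{Step 3}}: Let $\tilde f=\sum_Uc_U\ind_U$, where $U$ runs over finitely many disjoint open cubes and $c_U>0$. Define $a_U$ from $c_U$ in the same way as $a(x)$ is defined from $f(x)$, and put
\[z_U(t,\cdot):=K_{a_Uq(t)r_n}*\big(\ind_U\,m(t,\cdot)\big).\]
Let $\hat v_U(t,\xi)$ be the Fourier transform of $\ind_Uv$ in $x$. The transform of $\ind_Uv-z_U$ is then
\[\hat v_U-\varphi\big(a_Ur_n|\xi|\,q(t)\big)\,C\hat v_U.\]
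For each $\xi\ne0$, apply~(\ref{op_hyp}) to the real and imaginary parts of $\hat v_U(\cdot,\xi)$. Plancherel's theorem gives
\begin{equation}\label{planch}
\iint\ind_U(v-z_U)^2\le\iint(\ind_Uv-z_U)^2\le\Lambda\iint\ind_Uv^2.
\end{equation}
For $x\in U$ with $f(x)>0$ we have
\[|z-z_U|(t,x)\le2\|K_{a(x)}-K_{a_U}\|_1+2\big(K_{a_Uq(t)r_n}*\ind_{U^c}\big)(x).\]
The last term is deterministic and bounded, and it tends to $0$ as $n\to\infty$. Multiplying~(\ref{planch}) by $c_U$ and summing, we therefore get
\[\iint(v-z)^2f\le\Lambda\iint v^2f+(16+4\Lambda)\|f-\tilde f\|_1+16\sum_U\int_U\|K_{a(x)}-K_{a_U}\|_1f(x)\,dx+o(1),\]
with a deterministic $o(1)$. The two middle terms do not depend on $n$, and they tend to $0$ when $\tilde f\to f$ in $L^1$ and almost everywhere. With~(\ref{reduce}), this shows that
\begin{equation}\label{final_upper}
V_n-V_n(h)\le(\Lambda-1)\,\E\iint v^2f+o(1).
\end{equation}
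The lemma now follows from~(\ref{v_bound}).\qed

\begin{lemma}\label{lem_lower}
Let the bandwidth be arbitrary. Let $T$ and $n_j\to\infty$ be positive integers, let $\omega_j\to\infty$, and let $u_j:(0,T)\to[-1,1]$ be measurable. Put $\kappa_j(t):=\varphi(\omega_jr(tn_j))$. Then there are sinusoidal data and a subsequence of $j$ along which
\[V_{Tn_j}-V_{Tn_j}(0)=\frac1{2T}\,Q_T(\kappa_j,u_j)+o(1).\]
If $u_j=u$ for all $j$, then also $D_{Tn_j}(0)\to\frac1{2T}\int_0^Tu^2$ along this subsequence.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_lower}}: For sinusoidal data, $a(x)$ equals a constant $a$ on the unit cube, and~(\ref{loc_hyp}) holds at each interior point of the cube. Let $\bar h_N:=\frac1N\sum_{i\le N}h_i$, regarded as a trigonometric sum on all of $\R^d$. It agrees with $H_N$ on the cube, and the mass of $K_{ar_N}(x-\cdot)$ outside the cube tends to $0$ at interior points $x$. So Lemma~\ref{lem_local} and bounded convergence give
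\begin{equation}\label{sin_formula}
V_n-V_n(0)=\frac1n\sum_{N=1}^{n-1}\int_{[0,1]^d}\Big[(K_{ar_N}*\bar h_N)^2-2h_{N+1}\,(K_{ar_N}*\bar h_N)\Big]dx+o(1).
\end{equation}

We now splice together ever longer blocks of ever faster oscillations, a device also used in~\cite{mkn}. Pass to an increasing subsequence with $n_{j-1}/n_j\to0$, and put $n_0=0$. For $Tn_{j-1}\le N<Tn_j$ set
\[h_{N+1}(x):=c_{N+1}\cos(\omega_jx^{(1)}/a),\]
where $c_{N+1}$ is the mean of $u_j$ over $[N/n_j,(N+1)/n_j)$. For fixed $t\in(0,T)$ and $N=\lfloor tn_j\rfloor$, the earlier blocks contribute $o(1)$ to $\bar h_N$, so that
\[\bar h_N(x)=Cu_j(t)\cos(\omega_jx^{(1)}/a)+o(1)\]
uniformly in $x$. Convolution with $K_{ar_N}$ multiplies this cosine by $\kappa_j(t)$, which is constant on $[N/n_j,(N+1)/n_j)$. The square of the cosine has integral $\frac12+o(1)$ over the cube. Writing the sum in~(\ref{sin_formula}) as an integral over $t$ and using bounded convergence, we get the first assertion. The second holds because the cell means of a fixed $u$ converge to $u$ in $L^2$.\qed

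\emph{Proof of Theorem~\ref{thm_factor}}: Fix $s>0$ and put $\kappa(t):=\varphi(st^{-\alpha})$, so that $\kappa^2-\kappa+t\kappa'=\Psi(st^{-\alpha})$. For $w\in C_c^\infty(\R)$ let $S(t):=\sqrt t\,w(\log t)$ and $u:=S'$. If $S$ is supported in $(0,T)$, then~(\ref{parts}) and the substitution $t=e^y$ give
\begin{equation}\label{subst}
Q_T(\kappa,u)=\int\Psi(se^{-\alpha y})w^2\,dy,\qquad\int_0^Tu^2=\int\Big(w'^2+\frac{w^2}4\Big)dy.
\end{equation}
These functions $u$ are dense in $L^2(0,\infty)$, because a function orthogonal to all of them is constant. Hence $\rho$ is the supremum over $s$ of the squared norm of $I-\kappa C$ on $L^2(0,\infty)$. Hardy's inequality gives $\rho\le9$, and letting $s\to0$ in~(\ref{rho_def}) gives $\rho\ge1$.

Extending functions on $(0,1)$ by zero, we see that~(\ref{op_hyp}) holds with $q(t)=t^{-\alpha}$ and $\Lambda=\rho$. The monotone functions $r(tn)/r_n$ converge to the continuous limit $q$, and so they converge locally uniformly. Lemma~\ref{lem_upper} gives~(\ref{main_bound}).

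If $\rho'<\rho$, then by~(\ref{subst}) we can choose $s$, $w$ and an integer $T$ such that $Q_T(\kappa,u)>(\rho'-1)\int_0^Tu^2$. Multiplying $w$ by a constant, we may assume that $|u|\le1$. Apply Lemma~\ref{lem_lower} with $n_j=j$, $\omega_j=s/r_j$ and $u_j=u$. Since $\kappa_j\to\kappa$ pointwise, along a subsequence we have
\[V_n-\sigma_n^2-\rho'D_n(0)\longrightarrow\frac1{2T}\Big(Q_T(\kappa,u)-(\rho'-1)\int_0^Tu^2\Big)>0.\]
This proves the last assertion.\qed

\begin{example}\label{ex_rho}\rm
The factor $\rho$ has a closed form in the following two cases.

(i) If $\alpha=0$, then $\rho=1+4\sup(\varphi^2-\varphi)=(1-2\inf\varphi)^2$. For the $k$-NN rule on the line with $k_n\sim n/\log n$, we have $\varphi(s)=(\sin s)/s$ and $\rho\approx2.06$. On noiseless data, this rule can thus have more than twice the error of the constant predictor $0$.

(ii) Let $d=1$ and $K(x)=\frac12e^{-|x|}$. Then $\varphi(s)=1/(1+s^2)$ and $\Psi=(2\alpha-1)\varphi(1-\varphi)$, so $\rho=1$ for $\alpha\le\frac12$. For $\alpha>\frac12$, a translation in $y$ reduces~(\ref{rho_def}) to $s=1$, and $\Psi(e^{-\alpha y})=(2\alpha-1)/(4\cosh^2\alpha y)$. Integration by parts gives
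\[\int\Big(w'^2+\frac{w^2}4\Big)-(2\alpha+1)\int\frac{w^2}{4\cosh^2\alpha y}=\int\Big(w'+\frac w2\tanh\alpha y\Big)^2.\]
The right side vanishes for $w=(\cosh\alpha y)^{-1/(2\alpha)}$, which is an $H^1$ limit of test functions. Therefore
\[\rho=\max\Big(1,\frac{4\alpha}{2\alpha+1}\Big).\]
\end{example}

\section{Consistency for Drifting Responses}\label{sec_cons}

We say that the rule~(\ref{rule}) is \emph{consistent} for given data if
\begin{equation}\label{cons_def}
\limsup_n\big(V_n-V_n(h)\big)\le0\quad\text{for every measurable }h:\R^d\to[-1,1].
\end{equation}
When the regression function and the noise variance $\sigma^2$ do not change with time, this says that $V_n\to\sigma^2$, which is the definition in~\cite{gan}.

There are two natural ways to relax the uniform convergence of $\frac1n\sum_{i\le n}h_i$ to a limit $h$. The first is convergence in norm:
\begin{equation}\label{norm_cond}
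\E\Big\|\frac1n\sum_{i=1}^n(h_i-h)f_i\Big\|_1\longrightarrow0.
\end{equation}
The second, which follows from the first, is weak convergence:
\begin{equation}\label{weak_cond}
\frac1n\sum_{i=1}^n\E\int_A(h_i-h)f_i\longrightarrow0\quad\text{for every Borel set }A.
\end{equation}
Under~(\ref{weak_cond}) we have $V_n(g)-V_n(h)\to\int(g-h)^2f$ for every bounded $g$. So $h$ is asymptotically the best fixed predictor, and~(\ref{cons_def}) need only be checked for this $h$. By the Riemann--Lebesgue lemma, sinusoidal data satisfy~(\ref{weak_cond}) with $h=0$.

Define the \emph{decay exponent} of a nonincreasing bandwidth and the \emph{critical exponent} of a kernel by
\[\alpha(r):=\sup_{\lambda>1}\ \limsup_{y\to\infty}\frac{\log\big(r(y)/r(\lambda y)\big)}{\log\lambda},\qquad\alpha_K:=\inf_{s>0:\,\varphi'(s)<0}\frac{\varphi(s)(1-\varphi(s))}{-s\varphi'(s)}.\]
Thus $\alpha(r)\in[0,\infty]$, with $\alpha(r)=\alpha$ when $r_n=n^{-\alpha}$, and $\alpha_K\in[-\infty,\infty)$. If $\varphi$ takes a negative value, then the mean value theorem gives a point where both $\varphi$ and $\varphi'$ are negative. Hence $\alpha_K\ge0$ if and only if $\varphi\ge0$. The following is our main result.

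\begin{theorem}\label{thm_crit}
For a kernel $K$ and a nonincreasing bandwidth, the following are equivalent.
\begin{enumerate}[(i)]
\item The rule~(\ref{rule}) is consistent for all admissible data.
\item The rule~(\ref{rule}) is consistent for all sinusoidal data.
\item $\alpha(r)\le\alpha_K$.
\end{enumerate}
\end{theorem}

So such a rule either needs no ergodic condition on the responses at all, or fails on independent data with a uniform design that satisfy~(\ref{weak_cond}). For the standard kernels the criterion reads as follows.

\begin{corollary}\label{cor_ex}
Let the bandwidth be nonincreasing, and call a rule \emph{robust} if it satisfies the conditions of Theorem~\ref{thm_crit}.
\begin{enumerate}[(a)]
\item With $K(x)\propto e^{-|x|}$, the rule is robust if and only if $\alpha(r)\le1/(d+1)$. For $k_n\sim n^\gamma$ with $0<\gamma<1$, this means $\gamma\ge1/(d+1)$.
\item With the Gaussian kernel, the rule is robust if and only if $\alpha(r)=0$, that is, $r$ is slowly varying.
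\item Every kernel has $\alpha_K<1/d$, and every robust rule satisfies $nr_n^d\ge n^{\gamma}$ for some $\gamma>0$ and all large $n$. Conversely, for each $\gamma\in(0,1)$, some kernel gives a robust rule with $nr_n^d=n^\gamma$.
\end{enumerate}
\end{corollary}

For the uniform kernel, $\varphi(s)$ is a positive multiple of $s^{-d/2}J_{d/2}(s)$, where $J_{d/2}$ is the Bessel function, and so it changes sign. The next result therefore covers the $k$-NN regressor and the moving window average of~\cite{gan}. Its first part needs no regularity of the bandwidth, and we use it in the proof of Theorem~\ref{thm_crit}.

\begin{theorem}\label{thm_knn}
Suppose that $\varphi$ takes a negative value. There is a constant $c_K>0$ such that for every bandwidth, some sinusoidal data satisfy
\[\limsup_n\big(V_n-V_n(0)\big)\ge c_K.\]
If the bandwidth is nonincreasing and $\alpha(r)<\infty$, then there are also sinusoidal data with $\liminf_n\big(V_n-V_n(0)\big)>0$.
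\end{theorem}

\emph{Proof of Theorem~\ref{thm_knn}}: Choose $c>0$ and $0<s_1<s_2$ such that $\varphi\le-c$ on $[s_1,s_2]$. Choose $B>1$ such that $\varphi\ge\frac12$ on $[0,1/B]$ and $|\varphi|\le\frac1{256}$ on $[B,\infty)$. Cover $[1/B,B]$ by finitely many intervals $[s_1/\theta_l,s_2/\theta_l]$, $1\le l\le\nu$. All these choices depend only on $K$.

Let $\mu_j$ be a median of the numbers $r_N$, $2^j\le N<2^{j+1}$. Since $\mu_j>0$ and $\mu_j\to0$, we have $\mu_{j+1}\le\mu_j$ for infinitely many $j$. For such $j$ put $n_j=2^j$ and $b(t):=r(tn_j)/\mu_j$. Then $b\ge1$ on at least half of $[1,2)$, and $b\le1$ on at least half of $[2,4)$. We apply Lemma~\ref{lem_lower} with $T=4$ and $u_j=\ind_A$, for a set $A\subset[1,4)$ chosen below. Note that the primitive $S$ of $\ind_A$ satisfies $2\int_AS=|A|^2$. Let $W:=\{t\in[1,4):1/B\le b(t)\le B\}$.

Suppose first that $|W|\ge\frac14$. For some $l$, the set $A:=\{t\in[1,4):\theta_lb(t)\in[s_1,s_2]\}$ has measure at least $1/(4\nu)$. With $\omega_j:=\theta_l/\mu_j$ we have $\kappa_j\le-c$ on $A$, and so
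\[Q_4(\kappa_j,u_j)\ge-2\int_A\frac{\kappa_jS}t\,dt\ge\frac{c|A|^2}4\ge\frac c{64\nu^2}.\]

Suppose next that $|W|<\frac14$. Then $A:=\{t\in[1,2):b(t)>B\}$ has measure at least $\frac14$, and $A':=\{t\in[2,4):b(t)<1/B\}$ has measure at least $\frac34$. With $\omega_j:=1/\mu_j$ we get
\[Q_4(\kappa_j,u_j)\ge\int_{A'}\frac{\kappa_j^2S^2}{t^2}\,dt-2\int_A\frac{|\kappa_j|S}t\,dt\ge\frac{3|A|^2}{256}-\frac{|A|^2}{256}\ge\frac1{2048}.\]
The frequencies chosen in either case tend to infinity, so the first assertion follows from Lemma~\ref{lem_lower}.

For the second assertion, choose $\ell>1$ with $\ell^{\alpha(r)}<s_2/s_1$. Let $a$ be as in~(\ref{sin_formula}), and let $\omega_j$ be the largest integer multiple of $2\pi a$ not exceeding $s_2/r(\ell^j)$. Put $h_1=0$ and
\[h_{N+1}(x):=\cos(\omega_jx^{(1)}/a)\quad\text{for }\ell^j\le N<\ell^{j+1},\ j\ge0.\]
For large $j$ and $N$ in this range, $\omega_jr_N\in[s_1,s_2]$. Any two of these cosines are equal or orthogonal on the unit cube. So for large $j$, the $N$-th term in~(\ref{sin_formula}) is at least
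\[-\varphi(\omega_jr_N)\,\frac{\#\{i\le N:h_i=h_{N+1}\}}N\ge c\,\frac{N-\lceil\ell^j\rceil}N\ge0.\]
The last complete block $[\ell^j,\ell^{j+1})$ before $n$ thus contributes at least a positive constant times $n$ to the sum, and all but finitely many of the other terms are nonnegative.\qed

\emph{Proof of Theorem~\ref{thm_crit}}: Clearly (i) implies (ii). We show that (iii) implies (i) in the first step, and that (ii) implies (iii) in the other two.

\emph{\underline{Step 1}}: Assume (iii), so that $\alpha(r)<\infty$. By Helly's selection theorem, every sequence of $n\to\infty$ has a subsequence along which $r(tn)/r_n$ converges on $(0,1]$ to a function $q$ with $q(1)=1$ and
\[1\le q(t_1)/q(t_2)\le(t_2/t_1)^{\alpha(r)}\quad\text{for }t_1<t_2.\]
Thus $q$ is positive and locally Lipschitz, the convergence is locally uniform, and $\beta(t):=-tq'(t)/q(t)$ lies in $[0,\alpha(r)]$ for almost every $t$.

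Since $\alpha_K\ge\alpha(r)\ge0$, we have $0\le\varphi\le1$. For $\kappa=\varphi(sq)$ and $\tau=sq(t)$,
\[\kappa^2-\kappa+t\kappa'=-\varphi(\tau)(1-\varphi(\tau))-\beta(t)\,\tau\varphi'(\tau)\le0\]
almost everywhere. This is immediate when $\varphi'(\tau)\ge0$, and follows from $\beta(t)\le\alpha_K$ otherwise. By~(\ref{parts}), $Q_1(\kappa,u)\le0$ whenever $u$ vanishes near $0$, and Hardy's inequality extends this to all $u\in L^2(0,1)$. Lemma~\ref{lem_upper} with $\Lambda=1$ gives (i).

\emph{\underline{Step 2}}: Assume (ii). By Theorem~\ref{thm_knn}, $\varphi\ge0$ and so $\alpha_K\ge0$. Suppose that $\alpha(r)>\alpha'>\alpha_K$. By the definition of $\alpha_K$, there is an $s_0>0$ with
\begin{equation}\label{gap}
\eta:=-\alpha's_0\varphi'(s_0)-\varphi(s_0)(1-\varphi(s_0))>0.
\end{equation}
The function $\lambda\mapsto\limsup_yr(y)/r(\lambda y)$ is submultiplicative, and it exceeds $\lambda^{\alpha'}$ at some $\lambda>1$. It therefore exceeds $\ell^{\alpha'}$ at every root $\ell=\lambda^{1/p}$, $p=1,2,\dots$. Fix such a root $\ell<2$, and choose $y_j\to\infty$ with $r(y_j)\ge\ell^{\alpha'}r(\ell y_j)$.

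Put $n_j:=\lfloor y_j\rfloor$ and $\omega_j:=s_0/r_{n_j}$. By Helly's theorem, we may assume that $\omega_jr(tn_j)$ converges pointwise to a nonincreasing function $b:(0,2)\to[0,\infty]$. It satisfies
\begin{equation}\label{b_prop}
b(1)=s_0\quad\text{and}\quad b(t)\le s_0\ell^{-\alpha'}\text{ for }t>\ell.
\end{equation}
Let $\theta>0$ and $\kappa:=\varphi(\theta b)$. Lemma~\ref{lem_lower} with frequencies $\theta\omega_j$, together with (ii), shows that $Q_2(\kappa,u)\le0$ for every measurable $u$ with $|u|\le1$. For $0<t_1\le t_2<2$, take $u=\ind_{(t_1-\epsilon,t_1)}-\ind_{(t_2,t_2+\epsilon)}$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives
\begin{equation}\label{riccati}
\frac{\kappa(t_2+)}{t_2}-\frac{\kappa(t_1-)}{t_1}+\int_{t_1}^{t_2}\frac{\kappa^2}{t^2}\,dt\le0.
\end{equation}

\emph{\underline{Step 3}}: We first show that $b$ is continuous. Taking $t_1=t_2=t$ in~(\ref{riccati}) gives
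\[\varphi(\theta b(t+))\le\varphi(\theta b(t-))\quad\text{for all }\theta>0.\]
Suppose that $b(t+)<b(t-)$. If $b(t+)=0$, the inequality fails for large $\theta$, and if $b(t-)=\infty$, it fails for small $\theta$. Otherwise it says that $\varphi(s)\le\varphi(\zeta s)$ for all $s>0$, where $\zeta=b(t-)/b(t+)>1$. Iterating gives $\varphi(s)\le\varphi(\infty)=0$ for all $s>0$, which is false. So $b$ is continuous.

By~(\ref{b_prop}) there is now a $t_2\in(1,\ell]$ with $b(t_2)=s_0\ell^{-\alpha'}$. Take $\theta=1$ and $t_1=1$ in~(\ref{riccati}), and write $\delta=\ell-1$. Then $\kappa=\varphi(s_0)+O(\delta)$ on $[1,t_2]$, and
\[\kappa(t_2)=\varphi(s_0)-\alpha's_0\varphi'(s_0)\,\delta+o(\delta),\]
with error bounds depending only on $\varphi$, $s_0$ and $\alpha'$. Since $t_2-1\le\delta$ and $0\le\varphi\le1$, the left side of~(\ref{riccati}) equals
\[-\alpha's_0\varphi'(s_0)\,\delta-(t_2-1)\,\varphi(s_0)(1-\varphi(s_0))+o(\delta)\ge\eta\delta+o(\delta).\]
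By~(\ref{gap}), this is positive if the root $\ell$ was chosen close enough to $1$. This contradiction proves~(iii).\qed

Step 1 has a familiar interpretation. For $0<\kappa\le1$, the prediction $\kappa S/t$ is a ridge estimate with penalty $t(1/\kappa-1)$, and the inequality $\kappa^2-\kappa+t\kappa'\le0$ says that this penalty never decreases. That is the usual sufficient condition in the analysis of follow the regularized leader~\cite{mcmahan}. Steps 2 and 3 show that a robust kernel rule must satisfy it, in the limit, at every frequency.

\medskip
\emph{Proof of Corollary~\ref{cor_ex}}: Suppose that $\varphi(s)=(1+s^b)^{-p}$ with $p\ge1$. Writing $y=1/(1+s^b)$, we have
\[\frac{\varphi(1-\varphi)}{-s\varphi'}=\frac{1-y^p}{bp\,(1-y)},\]
whose infimum over $0<y<1$ is $1/(bp)$. The kernel in (a) has $b=2$ and $p=(d+1)/2$, and $k_n\sim n^\gamma$ corresponds to $\alpha(r)=(1-\gamma)/d$. This proves (a). For the Gaussian kernel the ratio is $(1-e^{-s^2/2})/s^2$, with infimum $0$, which proves (b).

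For (c), suppose that $\alpha_K\ge1/d$. Then $\varphi\ge0$ and $-s\varphi'\le d\varphi$, so $s^d\varphi(s)$ is nondecreasing and $\int\varphi(|\xi|)d\xi=\infty$. But Fourier inversion gives $\int\varphi(|\xi|)e^{-\epsilon|\xi|^2}d\xi\le(2\pi)^d\|K\|_\infty$ for every $\epsilon>0$, a contradiction. Hence $\alpha_K<1/d$. Iterating the definition of $\alpha(r)$ with $\lambda=2$, we see that a robust rule has $r_n\ge n^{-\alpha_K-o(1)}$, and so $nr_n^d\ge n^{1-d\alpha_K-o(1)}$.

Conversely, let $1<b\le2$. Then $(1+|\xi|^b)^{-d}$ is the characteristic function of the rotation invariant $b$-stable process at an independent Gamma$(d,1)$ time. This law is a scale mixture of Gaussians, so its density is radially nonincreasing. The density is bounded because the characteristic function is integrable, and the first moment is finite because $b>1$. It is therefore a kernel, with $\alpha_K=1/(bd)$. This is at least $(1-\gamma)/d$ when $b$ is close to $1$.\qed

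Finally, the obstruction disappears under convergence in norm. For the $k$-NN and moving window rules with finite decay exponent, the dividing line therefore lies between~(\ref{norm_cond}) and~(\ref{weak_cond}).

\begin{proposition}\label{prop_norm}
For every kernel and every nonincreasing bandwidth with $\alpha(r)<\infty$, the rule~(\ref{rule}) is consistent for all admissible data that satisfy~(\ref{norm_cond}) for some $h:\R^d\to[-1,1]$.
\end{proposition}

\emph{Proof of Proposition~\ref{prop_norm}}: Extract $q$ as in Step 1 of the proof of Theorem~\ref{thm_crit}. By Hardy's inequality,~(\ref{op_hyp}) holds with $\Lambda=9$. In the proof of Lemma~\ref{lem_upper}, condition~(\ref{norm_cond}) lets us choose $M_n\to\infty$ so slowly that also $\sum_j\E\|v_jF_j\|_1\to0$. Then
\[\E\iint v^2f\le2\sum_j\E\|v_jF_j\|_1+4\|e_n\|_1\longrightarrow0,\]
and~(\ref{final_upper}) gives $\limsup_n(V_n-V_n(h))\le0$.\qed

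\section{Applications and Future Directions}\label{sec_conc}

We describe what the results say about the two wireless scenarios of~\cite{gan}.

\subsection*{Estimating Power Levels}
A node joining a planar network estimates its transmission power from the levels reported by earlier nodes. Suppose that the propagation environment changes between arrivals. A plain average over the $k$ nearest nodes reverses the sign of certain spatial ripples whose wavelength is comparable to the neighbourhood radius. By Theorem~\ref{thm_knn}, it can then do worse than a fixed power map, even though the ripples average out over every fixed region. These are worst case examples, since their wavelength shrinks as the network grows.

Corollary~\ref{cor_ex} gives a remedy. Weight each earlier report by $\exp(-\text{distance}/R)$, where $R$ is the distance to the $k$-th nearest node and $k\sim n^\gamma$ with $\frac13\le\gamma<1$. For admissible data, the estimate is then asymptotically as good as every fixed power map, however the environment changes. In every dimension, the bandwidths $n^{-1/(d+2)}$ and $n^{-1/(d+4)}$ that are customary for i.i.d.\ data are robust with this kernel, and are not robust with the Gaussian kernel.

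\subsection*{Forecasting Interference}
In a cognitive radio network, let $Y_i=1$ if the $i$-th unlicensed user disturbs the licensed user, and let $Y_i=-1$ otherwise. Then $(1+g_n)/2$ is the weighted share of nearby users that caused a disturbance, and $V_n/4$ is its Brier score as a probability forecast. Our lower bounds hold for binary responses, so Theorems~\ref{thm_crit} and~\ref{thm_knn} apply to this forecast. They make no claim about the misclassification probability of the corresponding majority vote.

\subsection*{Future Directions}
Our proofs use the fact that a density looks constant at small scales, and they do not cover singular designs. We have also not treated bandwidths selected from the responses, which the question in~\cite{hanneke} allows. For robust rules, it remains to find the rate in~(\ref{cons_def}) under smoothness assumptions on $f$ and $h$.

\end{document}
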